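# Beyond the Density Floor: Likelihood-Free Variational Inference Is Exponentially Harder than Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulation runs are needed to fit a Gaussian variational posterior when the likelihood and its gradient are available only through unbiased estimators with bounded second moments. Li, Lin and Peng (2024) obtain an error of order $k^{-1/3}+M^{-1/2}$ from $k$ iterations and $M$ outer samples, assuming that the likelihood is bounded away from zero. We determine what remains possible when this floor holds only on average under the posterior. Take a standard Gaussian prior in dimension $d$ and a convex, $\kappa$-smooth negative log-likelihood. For large $\kappa$ and accuracy $\varepsilon\le\kappa^{-2}$, the optimal number of runs $n^*$ satisfies

$$
\kappa\log\frac1\varepsilon+\frac{\min\{d,\kappa^2\}}{\log^2\kappa}\ \lesssim\ \log n^*\ \lesssim\ \kappa\log\frac1\varepsilon+\min\{d,\kappa^2\}+\log d .
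$$

For every fixed $d$ and $\kappa\ge1$, the minimax error after $n$ runs is $n^{-1/(2\kappa)+o(1)}$, so no algorithm retains the exponent $1/3$ once $\kappa>3/2$. A randomly truncated ratio-free recursion attains the upper bounds. On the same class of models, the true posterior can be sampled with a number of runs polynomial in $d$, $\kappa$ and $1/\varepsilon$.

## 1 Introduction

Many stochastic models can be simulated although their likelihood cannot be evaluated. One simulation run often yields unbiased estimators $G_2$ of the likelihood $p(\theta)$ and $G_1$ of its gradient. Posterior density estimation by variational inference then maximizes the evidence lower bound (ELBO) over a family $\{q_\lambda\}$. This requires averaging the score $\nabla p/p$ over $q_\lambda$, and the quotient $G_1/G_2$ is a biased estimator of the score.

Li, Lin and Peng (2024) remove this bias with a nested multi-time-scale (NMTS) algorithm, which tracks the score at $M$ outer samples by linear recursions. With a fixed batch size, their mean error after $k$ iterations is $O(k^{-1/3})+O(M^{-1/2})$. The analysis assumes a *density floor*: the likelihood is at least a fixed positive constant at every parameter value that the outer layer can produce.

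A Gaussian family can produce every parameter value, and a log-concave likelihood with a positive lower bound on $\mathbb R^d$ is constant. The floor therefore fails even in the Gaussian location model. If it is imposed only at the $M$ sampled points, its value deteriorates as $M$ grows. It is natural to hope that a floor on the bulk of the posterior is enough, since the remaining parameter values hardly matter for Bayesian inference.

We show that such a floor is enough for sampling the posterior, but not for computing its variational approximation. The ELBO weights $\log p$ by $q_\lambda$, and the optimal Gaussian can place its mass where the posterior has almost none. There the simulator cannot tell one exponentially small likelihood from another, although their logarithms, and hence the optimal Gaussians, differ substantially.

The paper makes three contributions.

- **An exponential separation.** For $\kappa=\sqrt d$, we construct two queueing simulators on which any algorithm needs $\exp(\Omega(d/\log^2d))$ runs to come within $c\,d/\log^2d$ nats of the optimal ELBO. This holds with unlimited use of common random numbers. Every posterior in our class can be sampled with polynomially many runs.

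- **The exact convergence exponent.** Accuracy $\varepsilon$ costs $\varepsilon^{-2\kappa+o(1)}$ runs. Moreover, any faster polynomial rate fails on a single fixed model with a smooth likelihood, so model-dependent constants do not help.

- **A matching ratio-free algorithm.** We reverse the order of the NMTS fast recursion and truncate it at random. The resulting method attains the exponent $2\kappa$. It also shows that the exponential dependence on dimension stops at $d\approx\kappa^2$.

Section 2 discusses earlier work. Section 3 describes the model, the hard simulators and the algorithm. Section 4 states the complexity bounds, Section 5 treats posterior sampling, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

**Likelihood-free variational inference.** The closest work is Li, Lin and Peng (2024), which builds on the generalized likelihood ratio estimators of Peng et al. (2018, 2020). He, Xu and Wang (2022) construct unbiased ELBO gradients with finite variance and finite expected cost. They assume that $G_2/p$ has a moment of order greater than two under $q_\lambda$.

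Tran, Nott and Kohn (2017) choose the batch size at each $\theta$ so that the log-likelihood estimate has a fixed variance. They find variational inference much less sensitive to this variance than pseudo-marginal sampling (Andrieu and Roberts, 2009). Our separation goes in the opposite direction because it counts the runs needed to maintain that relative precision. Hu et al. (2020) prove lower bounds for conditional stochastic optimization with an oracle of prescribed bias. We know of no earlier superpolynomial lower bound on the simulation cost of Gaussian variational inference for log-concave posteriors.

**Gaussian variational inference with an exact likelihood.** For strongly log-concave and log-smooth targets the problem is convex (Challis and Barber, 2013; Domke, 2020), and polynomially many gradient evaluations suffice (Lambert et al., 2022; Domke, Garrigos and Gower, 2023). Park, Jang and Chen (2026) prove a lower bound of $\kappa^{1-o(1)}$ exact queries. Their potentials, like ours, are squared distances to convex sets with a wall at distance about $\sqrt{2\log\kappa}$. They hide the direction of the wall. In our construction the geometry is known, and what cannot be observed is the steepness far behind the wall.

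**Techniques.** Randomly truncated series for reciprocals are well established (Booth, 2007; Lyne et al., 2015; Chopin, Crucinio and Singh, 2024), as is the truncation of reversed random recursions (Glynn and Rhee, 2014). Our addition is a schedule and stopping rule that need no lower bound on $p$ and attain the minimax exponent. The lower bounds use Le Cam's two-point method with rarely informative replies, a device familiar from stochastic optimization (Arjevani et al., 2023). The passage to one fixed model follows the method for individual lower rates in Györfi et al. (2002, Chapter 3). Our sampler is a noisy Metropolis chain in the sense of Alquier et al. (2016).

## 3 Problem Setting and Algorithm Design

### 3.1 Posterior Density Estimation

The prior is $\gamma=\mathcal N(0,I_d)$. Write the likelihood of the observed data, scaled to have maximum one, as $p(\theta)=e^{-V(\theta)}$. The posterior is $\pi\propto p\,\gamma$. A *run* is an independent draw of the simulator's random input $X$, from which the estimators $G_1(X,\theta)$ and $G_2(X,\theta)$ are obtained.

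**Assumption 1.** For a known $\kappa\ge1$:

1. $V$ is convex, $\nabla V$ is $\kappa$-Lipschitz, and $V(0)=0=\min V$.
2. $\mathbb E_\pi V\le1$.
3. $\mathbb EG_1(X,\theta)=\nabla p(\theta)$ and $\mathbb EG_2(X,\theta)=p(\theta)$ for all $\theta$.
4. $\mathbb E\|G_1(X,\theta)\|^2\le\kappa$ and $\mathbb EG_2(X,\theta)^2\le1$ for all $\theta$.

Let $\mathcal P(d,\kappa)$ be the class of these models. Conditions 3 and 4 are the unbiasedness and moment conditions of Li, Lin and Peng with normalized constants. In particular, $G_2$ may be negative. Condition 2 replaces their floor: it says that the geometric mean of the likelihood under the posterior is at least $1/e$. Condition 1 implies

$$
\|\nabla V(\theta)\|^2\le2\kappa V(\theta),\qquad V(\theta)\le\tfrac\kappa2\|\theta\|^2, \tag{1}
$$

and hence that $\sqrt V$ is $\sqrt{\kappa/2}$-Lipschitz.

The variational parameter is $\lambda=(\mu,S)$, with $S$ symmetric positive definite and $\|\lambda\|^2=\|\mu\|^2+\|S\|_F^2$. The distribution $q_\lambda$ is the law of $\mu+Su$ for $u\sim\mathcal N(0,I_d)$. For $1\le\omega\le\kappa$, define

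$$
F_\omega(\lambda)=\mathbb E_{q_\lambda}V+\tfrac\omega2\|\lambda\|^2-\log\det S .
$$

Up to a constant, $F_1$ is the negative ELBO. Its unique minimizer $\bar\lambda=\bar\lambda(V)$ is the quantity to be estimated.

An algorithm knows $d$ and $\kappa$, and learns about $V$ only through runs. It may be adaptive and randomized. We call it *$\varepsilon$-accurate* on a model if its output satisfies $\mathbb P(\|\hat\lambda-\bar\lambda\|\le\varepsilon)\ge3/4$. Let $n^*(d,\kappa,\varepsilon)$ be the smallest budget of runs with which some algorithm is $\varepsilon$-accurate on all of $\mathcal P(d,\kappa)$.

Our upper bounds use each run at one value of $\theta$. Our lower bounds hold even if each run reveals $X$ and the entire functions $G_1(X,\cdot)$ and $G_2(X,\cdot)$. Under the second convention, $k$ NMTS iterations with batch size $N$ cost $kN$ runs, however large $M$ is.

### 3.2 Threshold Simulators

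Let $X>0$ have survival function $h$, where $h$ is one of

$$
h_1(x)=e^{-x},\qquad h_2(x)=(1+2x)e^{-2x}.
$$

The *threshold simulator* for $V$ returns

$$
G_2(X,\theta)=\frac{e^{-V(\theta)}}{h(V(\theta))}\,\mathbb I\{X>V(\theta)\},\qquad G_1(X,\theta)=-G_2(X,\theta)\nabla V(\theta). \tag{2}
$$

These estimators are unbiased. The second moment of $G_2$ is $e^{-V}$ for $h_1$ and $1/(1+2V)$ for $h_2$, so Condition 4 follows from (1).

The case $h=h_1$ is one step of Lindley's recursion. With service time $X$ and interarrival time $V(\theta)$, the next customer waits for $Y=\max\{X-V(\theta),0\}$. The likelihood of a positive waiting time is proportional to $e^{-V(\theta)}$, and $G_2=\mathbb I\{Y>0\}$. We call this the *Lindley model*. The case $h=h_2$ gives noisier estimators of the same likelihood.

### 3.3 A Randomly Truncated Ratio-Free Recursion

At a fixed $\theta$, the NMTS fast recursion is $D_i=D_{i-1}+\alpha_i(G_{1,i}-G_{2,i}D_{i-1})$. Started from zero, it unrolls to $\sum_i\alpha_iG_{1,i}\prod_{j>i}(1-\alpha_jG_{2,j})$. We take the product over $j<i$ instead, so that further runs only append terms. Term $i$ is kept with probability $i^{-1/2}$ and reweighted, and the sum ends when the product becomes negligible.

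**Algorithm 1 (Score estimator)**

1. Input: a point $\theta$ and a depth $\Delta\ge1$.
2. Draw $U$ uniformly from $(0,1)$. Set $D=0$, $W_0=1$ and $\alpha_i=(\Delta i)^{-1/2}$.
3. For $i=1,\dots,\lceil e^{2\Delta}\rceil$: leave the loop if $U>i^{-1/2}$ or $|W_{i-1}|\le e^{-\Delta}$. Otherwise make a new run at $\theta$ and set
$$
D\leftarrow D+\Delta^{-1/2}W_{i-1}G_{1,i},\qquad W_i=(1-\alpha_iG_{2,i})W_{i-1}.
$$
4. Output: $D$.

The outer layer is projected gradient descent on

$$
\Lambda=\{(\mu,S):(2\kappa)^{-1/2}I\preceq S\preceq I\}.
$$

It must avoid iterates with large $\mathbb E_{q_\lambda}V$, because their gradients are too expensive to estimate. When $d<\kappa^2$, we achieve this by starting with a narrow prior and widening it in stages.

For $0<\varepsilon\le1/4$, put $L=\log(1/\varepsilon)$ and $d_*=\min\{d,\kappa^2\}$. With sufficiently large universal constants $C_0,C_1,C_2$, set

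$$
\begin{gathered}
\ell=L+C_0\log(2\kappa L),\qquad \Delta=\big(\sqrt{5d_*}+\sqrt{\kappa\ell}\big)^2,\qquad \delta=\frac{\varepsilon}{2\kappa},\\
K=\lceil4\kappa\log(3\kappa/\delta)\rceil,\qquad M=\lceil C_1d\Delta^6e^{\Delta+\ell}\rceil .
\end{gathered}\tag{3}
$$

**Algorithm 2 (Variational inference without a floor)**

1. Set $J=0$ if $d\ge\kappa^2$, and $J=\lfloor\log_2\kappa\rfloor$ otherwise. Start from $\lambda=(0,2^{-J/2}I)$.
2. For each stage $\omega=2^J,2^{J-1},\dots,1$, repeat the following $K$ times. Draw new standard Gaussian vectors $u_1,\dots,u_M$, obtain $D_m$ from Algorithm 1 at $\mu+Su_m$, and set
$$
\hat g=-\frac1M\sum_{m=1}^M\big(D_m,\operatorname{sym}(D_mu_m^\top)\big),\qquad
\lambda\leftarrow\Pi_\Lambda\Big(\lambda-\frac{\hat g+\omega\lambda-(0,S^{-1})}{4\kappa}\Big).
$$
3. Output: $\lambda$. Stop early if the number of runs would exceed $C_2d\Delta^{11}e^{2\Delta}$.

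Here $\operatorname{sym}(A)=(A+A^\top)/2$, and $\Pi_\Lambda$ is the Euclidean projection.

## 4 Theoretical Results

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

### 4.1 Lower Bounds

The first result concerns coarse accuracy. The proofs for this subsection are in Appendix B.

**Theorem 2 (Exponential cost).** *Let $\kappa\ge C$, $d\ge1$ and $\varepsilon\le c\sqrt{d_*}/\log\kappa$. There are two Lindley models in $\mathcal P(d,\kappa)$ such that any algorithm that is $\varepsilon$-accurate on both needs at least*

$$
\frac12\exp\Big(\frac{c\,\kappa}{\log\kappa}+\frac{c\,d_*}{\log^2\kappa}\Big)
$$

*runs. This remains true if the simulated waiting times are also revealed.*

Since $F_1$ is 1-strongly convex, the same cost is needed to come within $c\,d_*/\log^2\kappa$ nats of the optimal ELBO. Both optimal Gaussians have diagonal covariance, so the result also holds for the mean-field Gaussian family. It covers methods that first fit a neural likelihood to simulated data.

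In the construction, the likelihood equals one on a rounded cube and decays outside it. The posterior stays in a thin layer around this set. A Gaussian could stay there only by giving up too much entropy, so the optimal one protrudes much further. Changing the decay at that distance moves the optimum but almost never changes a run.

The next result concerns fine accuracy. Its hard models depend on one coordinate.

**Theorem 3.** *Let $d\ge1$, $\kappa\ge1$ and $\varepsilon\le1/4$. Whenever the expression in parentheses below is positive,*

$$
n^*(d,\kappa,\varepsilon)\ge\frac{e^{2\Delta_0}}{2+4\Delta_0},\qquad
\Delta_0=\frac\kappa2\Big(\sqrt{2L}-\sqrt{2\log(2\kappa L)}-4\Big)^2 .
$$

These hard models vary with $\varepsilon$, whereas stochastic approximation rates are usually stated for a fixed model. The next proposition shows that the exponent is no better in that sense.

**Proposition 4.** *Let $\kappa\ge1$ and $\zeta>1/(2\kappa)$. For each $n$, let $\hat\lambda_n$ be an estimator using at most $n$ runs. There is a model in $\mathcal P(1,\kappa)$ with $V\in C^\infty$ on which $\|\hat\lambda_n-\bar\lambda\|$ is not $O_p(n^{-\zeta})$.*

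Consequently, for $\kappa>3/2$, no choice of step sizes and no other algorithm extends the bound $O(k^{-1/3})+O(M^{-1/2})$ to $\mathcal P(1,\kappa)$ with constants independent of $k$ and $M$. To see this, fix the batch size and take $M=k$.

### 4.2 Upper Bounds

The bias, second moment and cost of Algorithm 1 are all controlled by one function,

$$
f(\theta)=\min\{1,e^{V(\theta)-\Delta}\}.
$$

The proofs for this subsection and the next are in Appendix C.

**Proposition 5.** *Under Assumption 1, the output $D$ and the number of runs $N$ of Algorithm 1 at $\theta$ satisfy*

$$
\|\mathbb ED+\nabla V\|\le C\sqrt\Delta\,\|\nabla V\|f,\qquad
\mathbb E\|D\|^2\le C\sqrt\Delta\,\kappa(1+V)e^\Delta f,\qquad
\mathbb EN\le C\Delta^{3/2}e^\Delta f .
$$

Note that $e^\Delta f=\min\{e^\Delta,1/p\}$. Resolving a likelihood of size $p$ by plain averaging can take about $p^{-2}$ runs. Algorithm 1 splits this factor evenly between variance and cost, without knowing $p$. The even split is what gives the optimal exponent after averaging over the outer samples.

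**Theorem 6.** *For all $d\ge1$, $\kappa\ge1$ and $\varepsilon\le1/4$, Algorithm 2 is $\varepsilon$-accurate on $\mathcal P(d,\kappa)$. Hence, with $\Delta$ as in (3),*

$$
n^*(d,\kappa,\varepsilon)\le C_2\,d\,\Delta^{11}e^{2\Delta}.
$$

### 4.3 Simulation Complexity

The preceding bounds combine into the main result.

**Theorem 7.** *(i) For $\kappa\ge C$, $d\ge1$ and $\varepsilon\le\kappa^{-2}$,*

$$
c\Big(\kappa L+\frac{d_*}{\log^2\kappa}\Big)\le\log n^*(d,\kappa,\varepsilon)\le C(\kappa L+d_*)+\log d .
$$

*(ii) For every fixed $d\ge1$ and $\kappa\ge1$, as $\varepsilon\to0$,*

$$
\log n^*(d,\kappa,\varepsilon)=2\kappa L+O\big(\sqrt{L\log L}\big).
$$

Part (ii) says that the best accuracy attainable with $n$ runs is $n^{-1/(2\kappa)+o(1)}$. With exact likelihood gradients, curvature affects the constant in front of the Monte Carlo rate. With simulated likelihoods, it determines the exponent.

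## 5 Extension: Sampling the True Posterior

One might suspect that the models above are hard for every form of inference. The following theorem, proved in Appendix D, shows that they are not.

**Theorem 8.** *For $\varepsilon\le1/4$, there is an algorithm that uses only $G_2$, makes at most $(d\kappa/\varepsilon)^C$ runs, and on every model in $\mathcal P(d,\kappa)$ outputs a point whose law is within $\varepsilon$ of $\pi$ in total variation.*

The sampler makes the potential steeper where the likelihood is below a fixed power of $\varepsilon$. This barely changes the posterior, and it keeps a Metropolis chain in the region where the likelihood can be estimated. The same modification could move the variational optimum by a large amount.

Averaging independent outputs estimates the posterior mean and covariance with a polynomial budget. Thus the Gaussian minimizing $\mathrm{KL}(\pi\|q)$ has polynomial simulation cost on $\mathcal P(d,\kappa)$, while the Gaussian minimizing $\mathrm{KL}(q\|\pi)$ has exponential cost.

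## 6 Conclusion

The density floor in likelihood-free variational inference cannot be weakened to a floor under the posterior without changing the rates. The optimal exponent becomes $1/(2\kappa)$, and the cost grows exponentially with dimension until $d\approx\kappa^2$. Posterior sampling remains polynomial.

The bounds in Theorem 7(i) still differ by a factor $\log^2\kappa$ in the dimension term and by the additive $\log d$. The constants in Theorem 2 are small, so it is a statement about asymptotic growth. Finally, the lower bounds treat the simulator as a black box. They do not cover methods that read its formula or choose its random input, such as importance sampling on $X$.

# Appendix

## A Preliminary Lemmas

Let $\lambda_\omega^*$ minimize $F_\omega$ over all $\mu$ and all $S\succ0$, and let $F_\omega^*$ be the minimum. Thus $\bar\lambda=\lambda_1^*$. Parts (a) and (b) below are standard (Challis and Barber, 2013; Domke, 2020).

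**Lemma 9.** *Under Condition 1, for $1\le\omega\le\kappa$:*

*(a) $F_\omega$ is 1-strongly convex, and its Hessian is at most $4\kappa$ on $\Lambda$.*

*(b) $\lambda_\omega^*\in\Lambda$. If $\theta\sim q_{\lambda_\omega^*}$, and $v$ is a unit eigenvector of the optimal $S$ with eigenvalue $s$, then*

$$
\mathbb E\langle\nabla V(\theta),\theta\rangle+\omega\|\lambda_\omega^*\|^2=d,\qquad
s^{-2}=\omega+\mathbb E[v^\top\nabla^2V(\theta)v]. \tag{4}
$$

*(c) For every $\lambda$, $\ \mathbb E_{q_\lambda}V\le2(F_\omega(\lambda)-F_\omega^*)+2d\log2$.*

**Proof.** Gaussian smoothing makes $F_\omega$ smooth for $S\succ0$. A unit direction $(b,B)$ has $\mathbb E\|b+Bu\|^2=1$, so the second derivative of $\mathbb E_{q_\lambda}V$ along it lies in $[0,\kappa]$. That of $-\log\det S$ is $\operatorname{tr}(S^{-1}BS^{-1}B)$, which is nonnegative and at most $2\kappa$ on $\Lambda$. This proves (a).

The minimizer exists because $F_\omega$ diverges at infinity and at singular $S$. Differentiating $F_\omega(t\lambda_\omega^*)$ at $t=1$ gives the first identity in (4). Differentiating along $(0,vv^\top)$ and integrating by parts gives the second. Hence $s^{-2}\in[1,2\kappa]$, which proves (b).

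Convexity and $V(0)=0$ give $V(\theta/2)\le V(\theta)/2$. Therefore $F_\omega^*\le F_\omega(\lambda/2)\le F_\omega(\lambda)-\frac12\mathbb E_{q_\lambda}V+d\log2$, which is (c). ∎

We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. In particular, $t\mapsto\gamma(g\le t)$ is log-concave for every convex function $g$.

**Lemma 10.** *Assume Condition 1. Let $\theta\sim\pi$, and let $Z$ be an independent standard exponential variable. Then $V(\theta)+Z$ has density proportional to $e^{-t}\gamma(V\le t)$. If Condition 2 also holds, then*

$$
\pi(V>t)\le2^{-t/4}\quad(t\ge4),\qquad \mathbb E_\gamma V\le(1+\kappa)^2 .
$$

**Proof.** The density at $t$ is proportional to $\int_{V\le t}e^{-(t-V)}e^{-V}d\gamma=e^{-t}\gamma(V\le t)$. It is log-concave, and so is the survival function. Under Condition 2 the mean is at most 2, so the survival function equals 1 at 0 and is at most $1/2$ at 4. Log-concavity gives the tail bound.

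Let $\mathcal W$ be the quadratic Wasserstein distance between $\pi$ and $\gamma$. The Gaussian transportation inequality (Talagrand, 1996), the logarithmic Sobolev inequality (Gross, 1975) and (1) give

$$
\mathcal W^2\le2\,\mathrm{KL}(\pi\|\gamma)\le\mathbb E_\pi\|\nabla V\|^2\le2\kappa .
$$

Since $\sqrt V$ is $\sqrt{\kappa/2}$-Lipschitz, $\sqrt{\mathbb E_\gamma V}\le\sqrt{\mathbb E_\pi V}+\sqrt{\kappa/2}\,\mathcal W\le1+\kappa$. ∎

## B Proof of the Lower Bounds

**Lemma 11.** *Consider threshold simulators for $V_0$ and $V_1$ with the same $h$. Suppose that $\min\{V_0,\Delta\}=\min\{V_1,\Delta\}$ and $\|\bar\lambda(V_0)-\bar\lambda(V_1)\|>2\varepsilon$. Any algorithm using at most $n$ runs satisfies*

$$
\sum_{j=0}^1\mathbb P_j\big(\|\hat\lambda-\bar\lambda(V_j)\|>\varepsilon\big)\ge1-nh(\Delta).
$$

*In particular, being $\varepsilon$-accurate on both requires $n\ge1/(2h(\Delta))$.*

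**Proof.** Use the same draws $X_1,\dots,X_n$ and the same internal randomness for both models. If $X_i\le\Delta$, the open sets $\{V_0<X_i\}$ and $\{V_1<X_i\}$ coincide, and $V_0=V_1$ on them. The functions (2), and also $\max\{X_i-V_j,0\}$, are then the same in both models. With probability at least $1-nh(\Delta)$ this holds for every $i$. The two outputs are then equal, and they cannot be within $\varepsilon$ of both optima. ∎

If $V$ depends only on the first $d'$ coordinates, the posterior and the optimal Gaussian both have an independent standard Gaussian factor in the other coordinates. It is therefore enough to construct examples in some dimension $d'\le d$.

Write $\tau(x)=\mathbb P(|u_1|>x)$ for a standard normal $u_1$. We use

$$
\tau(x)\le e^{-x^2/2},\qquad \tau(x+2/x)\ge e^{-4}\tau(x)\quad(x\ge2). \tag{5}
$$

The second inequality follows by integrating the Mills ratio bound $-(\log\tau)'(x)\le x+1/x$.

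**Proof of Theorem 2.** Let $\eta=e^{-4}/16$ and $\kappa\ge10/\eta$. Replace $d$ by $\min\{d,\lfloor(\eta\kappa/10)^2\rfloor\}$, which is at least $c\,d_*$.

*Step 1: the potentials.* The function $x^2\tau(x)$ is continuous, exceeds $1/6$ at $x=2$, and tends to zero. We can therefore choose $a\ge2$ with

$$
\kappa\,\tau(a)=a^{-2}.
$$

By (5), $1\le\kappa a^2e^{-a^2/2}\le2\kappa e^{-a^2/4}$, so $a^2\le4\log(2\kappa)$. Define

$$
\nu=d\,\tau(a)=\frac d{\kappa a^2},\qquad r^2=\frac{\max\{1,8\eta\nu\}}{16a^2},\qquad z_i=(|\theta_i|-a)_+,\qquad\rho=\|z\| .
$$

Thus $\rho$ is the distance from $\theta$ to the cube $[-a,a]^d$. Set

$$
V_0=\frac{\eta\kappa}2(\rho-r)_+^2,\qquad V_1=V_0+\frac\kappa4(\rho-2r)_+^2 .
$$

For $x\ge0$, the function $\frac12(\rho-x)_+^2$ is half the squared distance to a closed convex set containing the origin. It is convex with a 1-Lipschitz gradient, so both potentials satisfy Condition 1. They agree on $\{\rho\le2r\}$, and elsewhere both exceed

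$$
\Delta:=\frac{\eta\kappa r^2}2=\frac\eta{32}\max\Big\{\frac\kappa{a^2},\frac{8\eta d}{a^4}\Big\}. \tag{6}
$$

*Step 2: Condition 2.* The function $\Phi(x)=\gamma(\rho\le x)$ is log-concave, and $\Phi(0)=(1-\tau(a))^d\ge e^{-2\nu}$. Comparing slopes of $\log\Phi$ gives $\Phi(r+x)\le\Phi(r)e^{2\nu x/r}$ for $x\ge0$. Hence, for $j=0,1$ and $t\ge0$,

$$
\Phi(r)\le\gamma(V_j\le t)\le\Phi(r)e^{b\sqrt t},\qquad
b^2=\frac{8\nu^2}{\eta\kappa r^2}\le\frac{16d}{\eta^2\kappa^2}\le\frac4{25}.
$$

By Lemma 10 and $\sqrt t\le(1+t)/2$, each of the two posteriors satisfies

$$
1+\mathbb E_\pi V_j\le\int_0^\infty te^{-t+b\sqrt t}\,dt\le\frac{e^{1/5}}{(4/5)^2}<2 .
$$

*Step 3: the optimum for $V_0$.* Both potentials are invariant under signed permutations of the coordinates. Uniqueness gives $\bar\lambda(V_j)=(0,s_jI)$, with $s_j\le1$. By (4),

$$
d(1-s_j^2)=\mathbb E\langle\nabla V_j(\theta),\theta\rangle,\qquad\theta=s_ju. \tag{7}
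$$

Where $\rho>0$, we have $\langle\nabla\rho,\theta\rangle=\rho^{-1}\sum_iz_i|\theta_i|$. Thus $\langle\nabla V_0,\theta\rangle\le\eta\kappa\sum_iz_i|\theta_i|$. Gaussian integration by parts gives $\mathbb E[z_i|\theta_i|]=s_0^2\tau(a/s_0)\le\tau(a)$. Therefore

$$
1-s_0^2\le\eta/a^2 .
$$

*Step 4: the optimum for $V_1$.* We claim that $1-s_1^2\ge2\eta/a^2$. Suppose not. Then

$$
s_1\ge s_1^2\ge1-\frac1{a^2+2}=\frac{a+1/a}{a+2/a}.
$$

For $\theta=s_1u$, it follows from (5) that

$$
w:=\mathbb P(z_i>1/a)\ge\tau(a+2/a)\ge16\eta\,\tau(a).
$$

Let $Q_i$ count the indices $j\ne i$ with $z_j>1/a$. It is binomial and independent of $z_i$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Hence the event

$$
A_i=\{z_i>1/a,\ Q_i\ge\lfloor(d-1)w\rfloor\}
$$

has probability at least $w/2$. On $A_i$ we have $z_i|\theta_i|\ge1$ and

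$$
\rho^2\ge\frac{1+Q_i}{a^2}\ge\frac{\max\{1,dw/2\}}{a^2}\ge16r^2 .
$$

Since $\langle\nabla V_0,\theta\rangle\ge0$,

$$
\mathbb E\langle\nabla V_1,\theta\rangle\ge\frac\kappa2\sum_i\mathbb E\Big[\Big(1-\frac{2r}\rho\Big)z_i|\theta_i|\,;A_i\Big]\ge\frac{\kappa dw}8\ge\frac{2\eta d}{a^2}.
$$

By (7), this contradicts the supposition and proves the claim.

*Step 5: conclusion.* Steps 3 and 4 give $s_0-s_1\ge\eta/(2a^2)$. Hence $\|\bar\lambda(V_0)-\bar\lambda(V_1)\|\ge\eta\sqrt d/(2a^2)$. Apply Lemma 11 with $h_1$ and (6), using $a^2\le4\log(2\kappa)$. ∎

The remaining two lower bounds share a one-dimensional calculation.

**Lemma 12.** *Let $d=1$. Let $V_0,V_1$ be even functions satisfying Condition 1 and vanishing on $[-a,a]$. Then both satisfy Condition 2, and $\bar\lambda(V_j)=(0,s_j)$ with*

$$
1\le s_j^{-2}\le1+\kappa\tau(a),\qquad
|s_0-s_1|\ge\frac{s_0}{4\kappa}\,\mathbb E\big[(V_1''-V_0'')(s_0u)\big].
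$$

**Proof.** Convexity and integration by parts give $\mathbb E_\pi V_j\le\mathbb E_\pi[\theta V_j'(\theta)]=1-\mathbb E_\pi\theta^2\le1$. The optimal mean is zero by symmetry, and the bounds on $s_j$ follow from (4).

At $\bar\lambda(V_0)$, the $s$-derivative of the objective for $V_1$ equals

$$
\mathbb E[u(V_1'-V_0')(s_0u)]=s_0\,\mathbb E[(V_1''-V_0'')(s_0u)].
$$

This derivative vanishes at $\bar\lambda(V_1)$ and is $4\kappa$-Lipschitz on $\Lambda$. ∎

**Proof of Theorem 3.** Put $R=\sqrt{2L}-4$ and $a=\sqrt{2\log(2\kappa L)}$, so that $R>a$. Define even potentials vanishing on $[-a,a]$ by

$$
V_0''=\kappa\,\mathbb I\{a<|\theta|<R\},\qquad V_1''=\kappa\,\mathbb I\{|\theta|>a\}.
$$

They agree on $[-R,R]$, and elsewhere both exceed $\kappa(R-a)^2/2=\Delta_0$. By (5) and Lemma 12, $s_0^{-2}\le1+1/(2L)$. This gives $s_0\ge1/2$ and $R/s_0\le R+1$. Therefore

$$
|s_0-s_1|\ge\frac{\tau(R+1)}8\ge\frac{e^{-(R+2)^2/2}}{11}>2e^{-(R+4)^2/2}=2\varepsilon .
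$$

Apply Lemma 11 with $h_2$. ∎

**Proof of Proposition 4.** Choose $\eta\in(0,1)$ with $2\zeta\kappa(1-\eta)>1+\eta$, and a positive integer $a$ with $\kappa\tau(a)\le\eta$. Take smooth functions $\chi,\varphi:\mathbb R\to[0,1]$ such that $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\varphi$ is supported in $(0,1)$ with integral $1/2$. For a binary sequence $\xi=(\xi_j)_{j>a}$, define $V_\xi$ by $V_\xi(0)=V_\xi'(0)=0$ and

$$
V_\xi''(\theta)=(1-\eta)\kappa\,\chi(|\theta|-a)+\eta\kappa\sum_{j>a}\xi_j\,\varphi(|\theta|-j).
$$

Each $V_\xi$ is smooth. By Lemma 12, its threshold simulator with $h_2$ belongs to $\mathcal P(1,\kappa)$.

Consider two sequences that differ only at position $j$. Their potentials agree on $[-j,j]$, and elsewhere both are at least $\Delta_j=(1-\eta)\kappa(j-a-1)^2/2$. By Lemma 12, their optima are more than $2\varepsilon_j$ apart, where

$$
\varepsilon_j=c\,\eta\,e^{-(1+\eta)(j+1)^2/2}.
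$$

For large $j$, let $n_j=\lfloor1/(2h_2(\Delta_j))\rfloor$ and $P_j(\xi)=\mathbb P_\xi(\|\hat\lambda_{n_j}-\bar\lambda(V_\xi)\|>\varepsilon_j)$. By Lemma 11, the average of $P_j(\xi)$ over independent fair bits $\xi$ is at least $1/4$. The reverse Fatou lemma yields one $\xi$ with $\limsup_jP_j(\xi)\ge1/4$.

Finally, $\log n_j\sim(1-\eta)\kappa j^2$ and $\log(1/\varepsilon_j)\sim(1+\eta)j^2/2$. Hence $n_j^\zeta\varepsilon_j\to\infty$, and the rescaled errors are not tight. ∎

## C Proof of the Upper Bounds

In this appendix, $\|\cdot\|_r$ denotes the $\mathbb L^r$ norm of a random variable.

**Proof of Proposition 5.** Put $\bar N=\lceil e^{2\Delta}\rceil$ and $x=p/\sqrt\Delta\le1$. For the analysis, generate all $\bar N$ runs independently of $U$, and define every $W_i$. Let $\sigma$ be the first $i$ with $|W_i|\le e^{-\Delta}$, or $\bar N$ if there is none. Step $i$ is executed exactly when

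$$
\chi_i:=\mathbb I\{U\le i^{-1/2}\}\,\mathbb I\{i\le\sigma\}=1 .
$$

The event $\{i\le\sigma\}$ depends only on the first $i-1$ runs.

We have $\mathbb E(1-\alpha_jG_2)^2\le1-2\alpha_jp+\alpha_j^2$. Also, $\sum_{j\le\bar N}\alpha_j^2\le4$ and $\sum_{j<i}j^{-1/2}\ge2(\sqrt i-1)$. Hence

$$
\mathbb EW_{i-1}^2\le e^{8-4x\sqrt i},\qquad1\le i\le\bar N+1. \tag{8}
$$

For $y>0$, comparison with an integral gives

$$
\Sigma(y):=\sum_{i\le\bar N}i^{-1/2}e^{-y\sqrt i}\le2\min\{\sqrt{\bar N},1/y\}.
$$

In particular,

$$
\Sigma(p/b)\le3b\,e^\Delta f\qquad(b\ge1). \tag{9}
$$

*Bias.* Conditioning on the past in each term gives

$$
\mathbb ED=\nabla p\sum_i\alpha_i\mathbb E[W_{i-1};i\le\sigma],\qquad
1-\mathbb EW_\sigma=p\sum_i\alpha_i\mathbb E[W_{i-1};i\le\sigma].
$$

Thus $\mathbb ED+\nabla V=(\mathbb EW_\sigma)\nabla V$. Since $|W_\sigma|\le e^{-\Delta}+|W_{\bar N}|$, inequality (8) and $e^{-y}\le\min\{1,1/y\}$ give

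$$
\mathbb E|W_\sigma|\le e^{-\Delta}+e^{4-2xe^\Delta}\le C\sqrt\Delta f .
$$

*Second moment.* Write

$$
D=\Delta^{-1/2}\sum_i\chi_iW_{i-1}(G_{1,i}-\nabla p)-x\nabla V\sum_i\chi_iW_{i-1}.
$$

The first sum has orthogonal increments. Its second moment is at most $\kappa\sum_ii^{-1/2}\mathbb EW_{i-1}^2\le C\kappa\Sigma(x)$.

For $j\le i$ we have $\chi_j\chi_i\le\mathbb I\{U\le i^{-1/2}\}$. By Cauchy–Schwarz and (8),

$$
x^2\,\mathbb E\Big(\sum_i\chi_iW_{i-1}\Big)^2
\le2x^2\sum_{j\le i}i^{-1/2}\|W_{j-1}\|_2\|W_{i-1}\|_2
\le C\sum_ii^{-1/2}(x^2i)e^{-2x\sqrt i}\le C\Sigma(x).
$$

The claimed bound follows from (1) and (9).

*Cost.* Markov's inequality, (8) and $\min\{1,y\}\le y^{1/(4\Delta)}$ give

$$
\mathbb E\chi_i\le i^{-1/2}\min\{1,e^{8+2\Delta-4x\sqrt i}\}\le Ci^{-1/2}e^{-x\sqrt i/\Delta}.
$$

Sum over $i$ and use (9) with $b=\Delta^{3/2}$. ∎

We next average these bounds over one outer sample.

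**Lemma 13.** *Let $\lambda\in\Lambda$ satisfy $\mathbb E_{q_\lambda}V\le H$. Let $\ell\ge2$ and $\Delta=(\sqrt H+\sqrt{\kappa\ell})^2$. Run Algorithm 1 at $\mu+Su$ with $u\sim\mathcal N(0,I_d)$, and set $g=-(D,\operatorname{sym}(Du^\top))$. Then*

$$
\|\mathbb Eg-\nabla_\lambda\mathbb E_{q_\lambda}V\|\le C\Delta^3e^{-\ell},\qquad
\mathbb E\|g\|^2\le Cd\Delta^4e^{\Delta-\ell},\qquad
\mathbb EN\le C\Delta^3e^{\Delta-\ell}.
$$

**Proof.** The map $u\mapsto\sqrt{V(\mu+Su)}$ is $\sqrt{\kappa/2}$-Lipschitz and has mean at most $\sqrt H$. By Gaussian concentration, $V(\mu+Su)$ is stochastically dominated by $(\sqrt H+\sqrt{\kappa Z})^2$, where $Z$ is standard exponential. In particular, $\|1+V\|_{2\ell}\le C\Delta$.

Since $\kappa\ge1$, the function $w\mapsto(\sqrt H+\sqrt{\kappa w})^2-w$ is nondecreasing. Hence

$$
\mathbb Ef\le\int_0^\ell e^{(\sqrt H+\sqrt{\kappa w})^2-\Delta-w}\,dw+e^{-\ell}\le(\ell+1)e^{-\ell}.
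$$

As $0\le f\le1$, Hölder's inequality gives, for any random variable $Y\ge0$,

$$
\mathbb E[Yf]\le\|Y\|_\ell(\mathbb Ef)^{1-1/\ell}\le C\ell e^{-\ell}\|Y\|_\ell. \tag{10}
$$

We combine Proposition 5 with (10) for three choices of $Y$.

- For the bias, test against a unit direction $(b,B)$, so that $\langle g,(b,B)\rangle=-\langle D,b+Bu\rangle$. The function $\|b+Bu\|$ is 1-Lipschitz with mean at most 1, so its $\mathbb L^{2\ell}$ norm is at most $C\sqrt\ell$. Take $Y=\|\nabla V\|\,\|b+Bu\|$, for which $\|Y\|_\ell\le C\sqrt{\kappa\Delta\ell}$.
- For the second moment, use $\|g\|^2\le\|D\|^2(1+\|u\|^2)$. Take $Y=(1+V)(1+\|u\|^2)$, for which $\|Y\|_\ell\le C\Delta d\ell$.
- For the cost, take $Y=1$.

The three claims follow because $\ell\le\kappa\ell\le\Delta$. ∎

**Proof of Theorem 6.** Put $\beta=1/(4\kappa)$. Call an iteration *good* if $\|\hat g-\nabla_\lambda\mathbb E_{q_\lambda}V\|\le\delta$. Call $F_\omega(\lambda)-F_\omega^*$ the *gap*.

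*Step 1: one stage.* Consider a good iteration from $\lambda$ to $\lambda^+$. The projection inequality and Lemma 9(a) give

$$
F_\omega(\lambda^+)\le F_\omega(\lambda)+\delta\|\lambda^+-\lambda\|-\frac{\|\lambda^+-\lambda\|^2}{2\beta}\le F_\omega(\lambda)+\frac{\beta\delta^2}2 .
$$

The exact gradient step is $(1-\beta)$-Lipschitz on $\Lambda$, so

$$
\|\lambda^+-\lambda_\omega^*\|\le(1-\beta)\|\lambda-\lambda_\omega^*\|+\beta\delta .
$$

Since $3\kappa\le1/\delta$, we have $K\beta\delta^2\le\delta^2(1+\log\delta^{-2})\le1$. Good iterations therefore raise the gap by at most $1/2$ within a stage.

If a stage starts with gap at most $4\kappa^2$, it starts within $3\kappa$ of $\lambda_\omega^*$. After $K$ good iterations, the distance is at most $2\delta\le\varepsilon$ and the gap is at most $8\kappa\delta^2\le1/2$.

*Step 2: as long as all iterations are good, $\mathbb E_{q_\lambda}V\le5d_*$.* The starting point minimizes $\frac\omega2\|\lambda\|^2-\log\det S$ for $\omega=2^J$. Its gap is therefore at most its value of $\mathbb E_{q_\lambda}V$.

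Suppose that $d\ge\kappa^2$. There is one stage, and its initial gap is at most $\mathbb E_\gamma V\le4\kappa^2$ by Lemma 10. During this stage,

$$
\mathbb E_{q_\lambda}V\le F_1(\lambda)-\tfrac d2\le\mathbb E_\gamma V+\tfrac12\le5\kappa^2 .
$$

Suppose that $d<\kappa^2$. By (1), the first gap is at most $\kappa d/2^{J+1}\le d$. If stage $2\omega$ ends at $\lambda$, then

$$
F_\omega(\lambda)\le F_{2\omega}(\lambda)\le F_{2\omega}(\lambda_\omega^*)+\tfrac12
=F_\omega^*+\tfrac\omega2\|\lambda_\omega^*\|^2+\tfrac12\le F_\omega^*+d .
$$

The last step uses (4) and $\langle\nabla V,\theta\rangle\ge0$. Thus every stage starts with gap at most $d\le4\kappa^2$, and the gap never exceeds $d+1/2$. Lemma 9(c) gives $\mathbb E_{q_\lambda}V\le2d+1+2d\log2\le5d$.

*Step 3: probability and budget.* By Step 2, Lemma 13 applies with $H=5d_*$ up to and including the first iteration that is not good.

Let $y=2\kappa L\ge2$. Then $\Delta\le C(1+C_0)y^3$ and $e^{-\ell}=\varepsilon y^{-C_0}$. For a large universal $C_0$, the bias in Lemma 13 is thus at most $\delta/2$, and $e^{-\ell}\le\delta$. By Chebyshev's inequality, the conditional probability that an iteration is not good is at most

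$$
\frac{Cd\Delta^4e^{\Delta-\ell}}{M\delta^2}\le\frac C{C_1\Delta^2}.
$$

There are $(J+1)K\le C\kappa\ell^2\le C\Delta^2$ iterations. For large $C_1$, all are good with probability at least $7/8$.

The expected number of runs, counted through the first iteration that is not good, is at most

$$
C\Delta^2\cdot M\cdot\Delta^3e^{\Delta-\ell}\le Cd\Delta^{11}e^{2\Delta}.
$$

For large $C_2$, Markov's inequality shows that this count exceeds the budget with probability at most $1/8$. Outside these two failure events, Step 1 for the last stage gives $\|\lambda-\bar\lambda\|\le\varepsilon$. ∎

**Proof of Theorem 7.** In part (i), $L\ge2\log\kappa$. Thus $\ell\le CL$ and $\Delta\le C(d_*+\kappa L)$ in (3), and Theorem 6 gives the upper bound. Also $\log(2\kappa L)\le L/2+\log(2L)$, so $\Delta_0\ge c\kappa L$ in Theorem 3 when $\kappa$ is large. Theorem 2 applies because $\kappa^{-2}\le c/\log\kappa$ for large $\kappa$. The larger of these two lower bounds gives the claim.

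In part (ii), $d$ and $\kappa$ are fixed. Then $\Delta=\kappa L+O(\sqrt L)$ in Theorem 6, and $\Delta_0=\kappa L-O(\sqrt{L\log L})$ in Theorem 3. ∎

## D Proof of the Sampling Bound

We use the following result of Andrieu et al. (2024, Theorem 1 and the remark after it). Let $\Psi$ be 1-strongly convex on $\mathbb R^d$ with a $\Gamma$-Lipschitz gradient. The random walk Metropolis kernel for the target proportional to $e^{-\Psi}$, with Gaussian increments of covariance $I/(2\Gamma d)$, contracts mean-zero functions in $\mathbb L^2$ of the target by a factor at most $1-c/(\Gamma d)$.

**Proof of Theorem 8.** Put $t=4\log_2(4/\varepsilon)$ and $A=C_3d\log(d\kappa/\varepsilon)$, where $C_3$ is a large universal constant. Define

$$
\psi(v)=v+A\int_0^v\min\{1,(w-t)_+\}\,dw,\qquad\Psi(\theta)=\psi(V(\theta))+\tfrac12\|\theta\|^2,
$$

and let $\tilde\pi\propto e^{-\Psi}$. The density of $\tilde\pi$ is at least that of $\pi$ on $\{V\le t\}$. Lemma 10 therefore gives $\mathrm{TV}(\tilde\pi,\pi)\le\pi(V>t)\le\varepsilon/4$.

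*Step 1: the exact chain.* The function $\psi$ is convex and increasing, with $\psi'\le1+A$. Its second derivative equals $A$ on $(t,t+1)$ and vanishes outside this interval. By (1), $\Psi$ is 1-strongly convex and its gradient is Lipschitz with constant

$$
\Gamma=1+\kappa+A\kappa(2t+3).
$$

Start the Metropolis chain for $\tilde\pi$ from $\mathcal N(0,I/\Gamma)$. Since $\Psi(\theta)\le\Gamma\|\theta\|^2/2$, the initial density with respect to $\gamma$ is at most $\Gamma^{d/2}e^{-\psi(V)}$. By invariance, this bound holds after every step. The initial density with respect to $\tilde\pi$ is at most $\Gamma^{d/2}$. The quoted result shows that the chain is within $\varepsilon/4$ of $\tilde\pi$ after

$$
K'=\lceil C\Gamma d\,(d\log\Gamma+\log(1/\varepsilon))\rceil
$$

steps.

Let $\mathcal G=\{V\le t+2,\ \|\theta\|^2\le A\}$. We have $\psi(t+2)\ge A$ and $\mathbb E_\gamma e^{\|\theta\|^2/4}=2^{d/2}$. At each step, the exact chain therefore lies outside $\mathcal G$ with probability at most $\Gamma^{d/2}(e^{-A}+2^{d/2}e^{-A/4})$.

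*Step 2: the simulated chain.* At both the current point and the proposal, average $N'$ new runs of $G_2$. Clip each average to $[e^{-t-3},1]$, and use its negative logarithm $\hat V$ in place of $V$ in the acceptance probability. By Conditions 3 and 4,

$$
\mathbb E\big|\hat V-\min\{V,t+3\}\big|\le e^{t+3}/\sqrt{N'} .
$$

The acceptance probability is $(1+A)$-Lipschitz in each of the two values of the potential.

Suppose that the current point is in $\mathcal G$. Replacing $V$ by $\min\{V,t+3\}$ matters only if the proposal has $V>t+3$. In that case, both versions of the acceptance probability are at most $e^{-A/2}$, because $\psi(t+3)-\psi(t+2)=1+A$ and $\|\theta\|^2\le A$.

The two chains can thus be coupled to agree for $K'$ steps, except with probability at most

$$
K'\Big[\Gamma^{d/2}\big(e^{-A}+2^{d/2}e^{-A/4}\big)+e^{-A/2}\Big]+\frac{2K'(1+A)e^{t+3}}{\sqrt{N'}} .
$$

Both $\log\Gamma$ and $\log K'$ are at most $C\log(C_3d\kappa/\varepsilon)$. The first term is therefore at most $\varepsilon/4$ for large $C_3$. The second is at most $\varepsilon/4$ for $N'=\lceil(8K'(1+A)e^{t+3}/\varepsilon)^2\rceil$.

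The four errors add up to at most $\varepsilon$. Since $e^t\le(4/\varepsilon)^6$, the total of $2K'N'$ runs is at most $(d\kappa/\varepsilon)^C$. ∎
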